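# Sharp Limits on Generalizing Long-Term Risk Probabilities across System Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed risk estimators are meant to stay accurate over long horizons and on dynamics not seen in training. The horizon-independent error bound of Wang, Chern and Nakahira has a constant exponential in $1/\sigma^2$, where $\sigma$ is the noise level. We determine how far this constant can be lowered when the error lies in the drift. Consider exit from a bounded open set in $\mathbb R^n$, $n\ge2$, with additive isotropic noise of level $\sigma\le1$ and a drift bounded in the $s$-Hölder norm, $0\le s\le1$. We prove that any adapted drift error of size $\eta\le1$ changes the exit probability by a factor of at most $e^{C\kappa\eta}$, where $\kappa=\sigma^{-2(n+s)/(1+s)}$, at every state and horizon. A labyrinth built on a stretched Peano curve shows that $\kappa$ is optimal. For small $\sigma$ and $T\ge\sigma^{-2}$, the worst absolute error up to horizon $T$ has order $\min\{1,\eta\sqrt T/\sigma,\eta\kappa\}$. We deduce a sharp bound for residuals measured against the gradient, and the optimal error for generalization over a scalar system parameter.

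## I. Introduction

Long-term risk is almost always computed from dynamics that are slightly wrong. The model may be estimated, a disturbance may be neglected, or a surrogate may be queried at a new parameter. With weak noise, failure can take exponentially long to occur, so a small error has a long time to accumulate.

Wang, Chern and Nakahira [1] learn risk probabilities from their governing partial differential equation (PDE) and report generalization across horizons and parameters. Their guarantee [1, Theorem 5] rests on a maximum principle [1, Theorems 7 and 8]. Its proof gives a constant that is independent of the horizon but exponential in $1/\sigma^2$. For arbitrary residuals this growth is unavoidable (Remark 2).

An error in the drift produces a special residual, bounded by a multiple of the gradient of the risk. We show that the constant is then polynomial, and we find its exact order for bounded domains, additive isotropic noise and $n\ge2$. It is $\sigma^{-2n}$ for bounded drifts and $\sigma^{-(n+1)}$ for bounded Lipschitz drifts. The upper bound (Theorem 1) controls relative error, so it remains informative for rare failures. It also allows the drift error to depend on the entire past. The lower bound (Theorem 2) already holds for absolute error and smooth time-independent drifts.

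Sections II–IV give related work, notation and the problem. Section V states the bounds, Section VI applies them to learning, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Sensitivity of Risk Probabilities

A change of measure bounds the effect of a drift error $\eta$ by $\eta\sqrt T/\sigma$. See [2], [3] for perturbation estimates for diffusions. We show that, for long horizons, this bound is attained up to $T\asymp\sigma^2\kappa^2$, after which the worst-case error stops growing.

Horizon-independent relative bounds are known for finite Markov chains. O'Cinneide [4] and Thiede, Van Koten and Weare [5] treat stationary distributions, and Cheng and Weare [6] treat the statistical estimation of rare-event quantities. The closest result is due to Zhang, Ji and Du [7]: if two time-homogeneous chains on $S$ states have transition probabilities within a factor $e^{\epsilon}$ of each other, their finite-horizon values for nonnegative rewards agree within $e^{4S\epsilon}$.

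These results do not apply here. The state space is continuous, Gaussian kernels with different means have unbounded ratio, and our disturbed process need not be Markov. We know of no earlier determination of the optimal constant for diffusions.

### B. Physics-Informed Bounds and Proof Techniques

The parabolic sup-norm bounds of [1], [8] use the absolute size of the residual. Theorem 4 adds a term measured against the gradient and gives its optimal constant.

Several of our tools are borrowed. The distance in Section III is that of Gaussian differential privacy [9], and the distorted expectation is the Wang transform [10]. Initial states are compared by coupling with a change of measure [11]. The telescoping argument is in the spirit of Doob's upcrossing inequality, and control of value functions across horizons also appears in [12]. The labyrinth combines Peano's curve [13] with gaps like those of Osgood's curve [14].

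## III. Preliminaries

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. The letter $Z$ denotes a standard normal variable. We use the standard bounds

$$r\le\varphi(r)/\bar\Phi(r)\le r+1,\qquad \bar\Phi(r)\le e^{-r^2/2}\qquad(r\ge0).\tag{1}$$

Put $\Phi_r(p)=\Phi(\Phi^{-1}(p)+r)$. The *Gaussian distance* $\mathsf d(P,P')$ is the least $r\ge0$ such that

$$\Phi_{-r}(P(E))\le P'(E)\le\Phi_r(P(E))\quad\text{for all events }E.$$

It is symmetric, satisfies the triangle inequality, and does not increase under measurable maps.

For a random variable $M\in[0,1]$, define

$$q_M(r)=\inf\{y\in[0,1]:\mathbb P(M\le y)\ge\Phi(r)\}.$$

Then $q_M(Z)$ has the law of $M$. If the laws of $M$ and $M'$ are within distance $\delta$, then

$$q_M(r-\delta)\le q_{M'}(r)\le q_M(r+\delta).\tag{2}$$

We also write

$$J_M(y)=\min\{\mathbb E(M-y)^+,\mathbb E(y-M)^+\}=(\mathbb EM)\wedge y-\mathbb E(M\wedge y).\tag{3}$$

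Constants $c,C>0$ may change from line to line.

## IV. Problem Statement

### A. System Description

Let $B$ be a constant matrix and $0<\sigma\le1$. Consider

$$dX_t=f(X_t)\,dt+B\,(a_t\,dt+\sigma\,dW_t),\qquad X_0=x\in\mathbb R^n.\tag{4}$$

A *disturbance of size $\eta$* is a progressively measurable process with $|a_t|\le\eta$. We assume that the nominal equation, with $a=0$, has weak solutions that are unique in law and form a Markov family $\mathbb P_x$. This holds if $f$ is Lipschitz, or if $B=I$ and $f$ is bounded and Borel.

Let $\Omega$ be a nonempty bounded open set of diameter $D$, and let $\tau=\inf\{t:X_t\notin\Omega\}$. The *risk probability* is

$$G_f^a(x,T)=\mathbb P(\tau\le T),\qquad G_f=G_f^0.$$

For a barrier function $\phi$, the choices $\Omega=\{\phi>0\}$ and $\Omega=\{\phi<0\}$, when bounded, give the exit-time and recovery-time distributions of [1].

For $s\in[0,1]$, let $\mathcal F_s$ be the convex class of Borel fields with

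$$|f(x)|\le1,\qquad |f(x)-f(x')|\le2|x-x'|^s.$$

Thus $\mathcal F_0$ imposes only boundedness. Set

$$h=\sigma^{2/(1+s)},\qquad \kappa=h^{-(n+s)}=\sigma^{-2(n+s)/(1+s)}.$$

### B. Objective and Scope

We ask two questions.

- How much can a disturbance of size $\eta$ change the risk over an arbitrarily long horizon?
- What does this imply for residual bounds and for generalization to unseen parameters?

## V. Characterization of Sensitivity

### A. Upper Bound

**Theorem 1.** *Let $n\ge2$, $B=I$ and $f\in\mathcal F_s$. For every disturbance of size $\eta\le1$, every $x\in\Omega$ and every $T>0$,*

$$e^{-C\kappa\eta}\,G_f(x,T)\le G_f^a(x,T)\le e^{C\kappa\eta}\,G_f(x,T),\tag{5}$$

*where $C$ depends only on $n$ and $D$.*

No stability, reversibility or boundary regularity is assumed. The constant $\kappa$ is the number $h^{-n}$ of cells of side $h$, multiplied by the sensitivity $h^{-s}$ of a single cell.

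### B. Lower Bound

**Theorem 2.** *Let $n\ge2$ and $B=I$. There are $c,\sigma_0>0$, depending only on $\Omega$, with the following property. For $s\in[0,1]$, $\sigma\le\sigma_0$, $T\ge\sigma^{-2}$ and $0<\eta\le1$, there are smooth $f,f'\in\mathcal F_s$ with $\|f-f'\|_\infty\le\eta$, a state $x\in\Omega$ and a time $t\le T$ such that*

$$G_{f'}(x,t)-G_f(x,t)\ge c\min\{1,\ \eta\sqrt T/\sigma,\ \eta\kappa\}.$$

The drifts confine the state to a corridor of width about $h$, and their difference pushes along it. At the longest horizons the corridor fills a fixed fraction of $\Omega$.

**Corollary 1.** *In the setting of Theorem 2,*

$$\sup|G_f^a(x,t)-G_f(x,t)|\asymp\min\{1,\ \eta\sqrt T/\sigma,\ \eta\kappa\},$$

*where the supremum is over $f\in\mathcal F_s$, disturbances of size $\eta$, $x\in\Omega$ and $t\le T$.*

For Lipschitz drifts, the worst-case error therefore stops growing at horizons of order $\sigma^{-2n}$, although exit times in the same class can be exponentially large.

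### C. General Noise Matrices

Theorem 1 follows from a bound that allows any constant $B$. Fix $t_0>0$. Let $\mathsf d(x,x')$ be the Gaussian distance between the laws of the unstopped state $X_{t_0}$ under $\mathbb P_x$ and $\mathbb P_{x'}$. Let $\mathcal N(r)$ be the least number of $\mathsf d$-balls of radius $r$, centered in $\Omega$, that cover $\Omega$.

**Theorem 3.** *Suppose that $R\ge2$ and $G_f(x,t_0)\ge\bar\Phi(R)$ for all $x\in\Omega$, and that*

$$K=\sum_{r\in\{2,4,8,\dots\},\ r\le R}r\,\mathcal N(r)<\infty.$$

*If $a$ has size $\eta$ and $\epsilon=\eta\sqrt{t_0}/\sigma\le1$, then*

$$\left|\log\frac{G_f^a(x,kt_0)}{G_f(x,kt_0)}\right|\le CK\epsilon\qquad(x\in\Omega,\ k=1,2,\dots),$$

*where $C$ is an absolute constant.*

**Corollary 2.** *Consider the second-order system*

$$dz=v\,dt,\qquad dv=(g(z,v)+a_t)\,dt+\sigma\,dW_t,$$

*with state $(z,v)\in\mathbb R^n$, where $|g|\le1$ and $g$ is 1-Lipschitz. Then (5) holds for $\eta\le1$ with $\kappa=\sigma^{-(n+1)}$.*

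The PDE of this system is degenerate, so the uniformly parabolic analysis of [1] does not cover it. We do not claim that Corollary 2 is sharp.

## VI. Physics-Informed Learning

In this section $n\ge2$ and $B=I$.

### A. Performance Analysis

Assume that $\partial\Omega$ is $C^1$. An *estimate* is a bounded function $\hat G$ on $\bar\Omega\times[0,T]$ that is $C^{2,1}$ on $\Omega\times(0,T]$ and continuous except on $\partial\Omega\times\{0\}$, where the true risk also jumps. Its residual is

$$\mathcal R=\partial_t\hat G-\tfrac12\sigma^2\Delta\hat G-f\cdot\nabla\hat G.$$

**Theorem 4.** *Let $f\in\mathcal F_s$ and $\eta\le1$. Suppose that an estimate satisfies*

1. *$|\hat G-1|\le\delta_1$ on $\partial\Omega\times(0,T]$ and $|\hat G|\le\delta_1$ on $\Omega\times\{0\}$;*
2. *$|\mathcal R|\le\eta|\nabla\hat G|+\delta_2$ on $\Omega\times(0,T]$.*

*Then, at every $(x,t)\in\Omega\times(0,T]$,*

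$$e^{-C\kappa\eta}G_f-\delta_1-\delta_2t\ \le\ \hat G\ \le\ e^{C\kappa\eta}G_f+\delta_1+\delta_2t.$$

*Conversely, for $\sigma\le\sigma_0$ and $T\ge\sigma^2\kappa^2$, some $f\in\mathcal F_s$ and some estimate satisfy these conditions with $\delta_1=\delta_2=0$ and have $\sup|\hat G-G_f|\ge c\min\{1,\kappa\eta\}$.*

**Remark 1.** Condition 2 is pointwise. We do not prove that training achieves it.

**Remark 2.** Without the gradient factor, no horizon-independent polynomial bound exists. Take the unit ball and $f(x)=-x/\max(1,|x|)$. The estimate $G_f+\delta_2\mathbb E_x[\tau\wedge t]$ has exact boundary values and residual $\delta_2$. Its error at the origin tends to $\delta_2\mathbb E_0\tau$ as $t\to\infty$, and $\sigma^2\log\mathbb E_0\tau\to1$ as $\sigma\to0$ [15, Chapter 4, Theorem 4.1].

### B. Generalization to Unseen Parameters

Consider families $f_\lambda\in\mathcal F_s$, $\lambda\in[0,1]$, with $\|f_\lambda-f_{\lambda'}\|_\infty\le|\lambda-\lambda'|$. A deterministic learner chooses $L\ge1$ parameter values, possibly adaptively. At each it receives $f_\lambda$ and $G_{f_\lambda}$ exactly. It has no other information about the family.

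**Corollary 3.** *For $\sigma\le\sigma_0$ and $T\ge\sigma^{-2}$, the optimal worst-case error in predicting $G_{f_\lambda}(x,t)$, uniformly over $\lambda$, $x\in\Omega$ and $t\le T$, has order*

$$\min\{1,\ \sqrt T/(\sigma L),\ \kappa/L\}.$$

Thus order $\kappa$ training parameters are necessary and sufficient for a fixed small error at all horizons.

## VII. Conclusion

For bounded domains in dimension at least two and additive isotropic noise, we found the order of the worst-case effect of drift errors on long-term risk, for every Hölder exponent $s\in[0,1]$. The extremal drifts depend on $\sigma$, so a particular system may be much less sensitive. Our constants are not optimized and are too large for numerical certification. The optimal order for smoother drifts, for degenerate noise and for state-dependent noise is left open.

## Appendix

### A. Proof of Theorem 3

We need two lemmas. The first measures a disturbance in Gaussian distance. The second bounds its first-order effect by gaps of the form (3), which will telescope in time.

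**Lemma 1.** *(i) If $dP'/dP=e^{rZ-r^2/2}$ with $Z$ standard normal under $P$, then $\mathsf d(P,P')\le|r|$.*

*(ii) Under a disturbance of size $\eta$, the law of the path on $[0,t]$ is within distance $\eta\sqrt t/\sigma$ of the nominal law. The same holds on any later interval of length $t$, conditionally on the past.*

*Proof.* (i) Take $r\ge0$. By the Neyman–Pearson lemma, among events of $P$-probability $p$, the $P'$-probability is largest for an upper tail of $Z$ and smallest for a lower tail. The two values are $\Phi_{\pm r}(p)$.

(ii) Append an independent coordinate to $W$, the component $(\eta^2-|a_t|^2)^{1/2}$ to $a$, and a zero column to $B$. This leaves $X$ unchanged and makes $|a_t|=\eta$. By Lévy's theorem, $\eta^{-1}\int a\cdot dW$ is a Brownian motion. The Girsanov density that removes $a$ on the given interval therefore has the form in (i), with $r=\eta\sqrt t/\sigma$ and $Z$ independent of the past. Uniqueness in law identifies the resulting path law as nominal. ∎

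For $\rho\ge128$, put $\xi_\rho=\min(Z+\rho/16,\,3\rho)$. Let $\xi$ be uniform on $[-256,256]$. Define the *levels* of a variable $M\in[0,1]$ by

$$y^0(M)=\mathbb Eq_M(\xi),\qquad y_\rho^+(M)=\mathbb Eq_M(\xi_\rho),\qquad y_\rho^-(M)=1-y_\rho^+(1-M).$$

Each level lies in $[0,1]$ and is nondecreasing in $M$.

**Lemma 2.** *Let $\rho$ range over the powers of two from $128$ to $\bar\rho$. Let $M,M_\rho\in[0,1]$ have laws within distance $\rho/32$. Put $y^0=y^0(M_{128})$ and $y_\rho^\pm=y_\rho^\pm(M_\rho)$. For any standard normal $Z$ defined jointly with $M$,*

$$\mathbb E[ZM]\le C_0\Big(J_M(y^0)+\sum_\rho\rho\big[J_M(y_\rho^+)+J_M(y_\rho^-)\big]+\bar\rho\,\bar\Phi(\bar\rho)\Big),$$

*where $C_0$ is absolute.*

*Proof.* Write $q=q_M$. This function is nondecreasing and left-continuous, so $q(r)=q(-\infty)+\nu((-\infty,r))$ for a measure $\nu$ of mass at most one. For any random variable $\zeta$,

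$$\mathbb Eq(\zeta)=q(-\infty)+\int\mathbb P(\zeta>r)\,\nu(dr).\tag{6}$$

An upper tail maximizes $\mathbb E[Z;E]$ among events $E$ of given probability. Applying this to $E=\{M>y\}$ and integrating in $y$ gives

$$\mathbb E[ZM]\le\mathbb E[Zq(Z)]=\int\varphi\,d\nu.$$

We split the last integral into a central part and two tails.

*Central part.* By (2), $y^0\le\mathbb Eq(\xi+4)$. Hence (6) gives

$$\mathbb Eq(\xi+8)-y^0\ge\tfrac1{128}\,\nu([-128,128]).$$

The density of $\xi+8$ is at most $C\varphi$, so the left side is at most $C\,\mathbb E(M-y^0)^+$. The same argument with $\xi-4$ and $\xi-8$ applies to $\mathbb E(y^0-M)^+$. Therefore $\nu([-128,128])\le CJ_M(y^0)$.

*Upper tail.* Put $\delta=\rho/32$, $y=y_\rho^+$ and

$$S_\rho=\int_{[\rho,\infty)}\bar\Phi\,d\nu=\mathbb E[q(Z)-q(\rho);Z>\rho].$$

By (2), $y\le\mathbb Eq(\min(Z+3\delta,3\rho+\delta))$. For $\rho\le r<3\rho+\delta$, (1) gives $\bar\Phi(r-3\delta)\le e^{12\delta\rho}\bar\Phi(r)$. Thus

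$$y-q(\rho)\le\int_{[\rho,3\rho+\delta)}\bar\Phi(r-3\delta)\,\nu(dr)\le e^{3\rho^2/8}S_\rho,$$

and so

$$\mathbb E(M-y)^+\ge S_\rho-\bar\Phi(\rho)\,(y-q(\rho))\ge(1-e^{-\rho^2/8})S_\rho\ge S_\rho/2.\tag{7}$$

In the other direction, $y\ge\mathbb Eq(\zeta)$ with $\zeta=\min(Z+\delta,3\rho-\delta)$. For $r<2\rho$ we have $\mathbb P(\zeta>r)=\bar\Phi(r-\delta)\ge\bar\Phi(r)$. For $\rho\le r<2\rho$, (1) improves this lower bound to $6\bar\Phi(r)$. By (6),

$$\mathbb E(y-M)^+\ge y-\mathbb EM\ge5(S_\rho-S_{2\rho})-S_{2\rho}.\tag{8}$$

If $S_{2\rho}\le\frac34S_\rho$, then (7) and (8) give $J_M(y)\ge S_\rho/2$. In either case,

$$\rho S_\rho\le2\rho J_M(y_\rho^+)+\tfrac23\,(2\rho)S_{2\rho}.$$

Summing over $\rho$ yields

$$\sum_\rho\rho S_\rho\le6\sum_\rho\rho J_M(y_\rho^+)+4\bar\rho\,\bar\Phi(\bar\rho).$$

Finally, (1) gives $\int_{[128,\infty)}\varphi\,d\nu\le3\sum_\rho\rho S_\rho+2\bar\rho\,\bar\Phi(\bar\rho)$.

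*Lower tail.* Apply the preceding argument to $1-M$ and $1-M_\rho$. This reflects $\nu$, and $J_{1-M}(1-y)=J_M(y)$. ∎

*Proof (Theorem 3).* Rescale time so that $t_0=1$.

**Step 1: comparison functions.** For $\lambda\in\mathbb R$, set $u_0^\lambda=0$ and define on $\Omega$

$$Y_k^\lambda=\mathbb 1_{\tau\le1}+\mathbb 1_{\tau>1}\,u_k^\lambda(X_1),\qquad u_{k+1}^\lambda(x)=\int_0^1\Phi_\lambda\big(\mathbb P_x(Y_k^\lambda>y)\big)\,dy.$$

The integral equals $\mathbb Eq_{Y_k^\lambda}(Z+\lambda)$, with the quantile function taken under $\mathbb P_x$. Extend $u_k^\lambda$ by zero outside $\Omega$.

The recursion is monotone and $u_1^\lambda\ge0$, so $u_k^\lambda$ is nondecreasing in $k$. Also $u_k^0=G_f(\cdot,k)$.

Along a disturbed path, consider

$$\mathbb 1_{\tau\le j}+\mathbb 1_{\tau>j}\,u_{k-j}^{\lambda}(X_j),\qquad j=0,\dots,k.$$

By Lemma 1(ii), this is a supermartingale for $\lambda=\epsilon$ and a submartingale for $\lambda=-\epsilon$. Hence

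$$u_k^{-\epsilon}\le G_f^a(\cdot,k)\le u_k^\epsilon.\tag{9}$$

**Step 2: a concave potential.** Fix $\lambda\in[-1,1]$ and write $u_k=u_k^\lambda$. Let $\bar\rho$ be the least power of two that is at least $\max(128,R+1)$. Then $\bar\rho/64\le R$. Since $K\ge R/2$, we also have $\bar\rho\le CK$.

For each $\rho$ in Lemma 2, cover $\Omega$ by $\mathcal N(\rho/64)$ balls of radius $\rho/64$. For each center $x'$, form the two levels $y_\rho^\pm$ of $u_k(X_1)$ under $\mathbb P_{x'}$, and give each the weight $C_0\rho$. When $\rho=128$, also form $y^0$, with weight $C_0$.

List all these levels as $y_{i,k}$, with weights $\omega_i$. Then $\sum_i\omega_i\le CK$, and each $y_{i,k}$ is nondecreasing in $k$. Define

$$\Psi_k(m)=\sum_i\omega_i\,(m\wedge y_{i,k}),\qquad m\in[0,1].$$

This function is nondecreasing in both $m$ and $k$, and $0\le\Psi_k(m)\le CKm$.

**Step 3: one time step.** Fix $x$ and $k$, and write $Y=Y_k^\lambda$ and $M=u_k(X_1)$. After enlarging the probability space, we may write $Y=q_Y(Z)$ with $Z$ standard normal under $\mathbb P_x$. Put

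$$d\tilde{\mathbb P}=e^{\lambda Z-\lambda^2/2}\,d\mathbb P_x,\qquad\tilde Z=Z-\lambda,\qquad p=\tilde{\mathbb P}(\tau\le1).$$

Under $\tilde{\mathbb P}$, the variable $\tilde Z$ is standard normal and $\tilde{\mathbb E}Y=u_{k+1}(x)$.

Lemma 1(i) gives $\mathsf d(\tilde{\mathbb P},\mathbb P_x)\le1$. It follows that $p\ge\bar\Phi(R+1)\ge\bar\Phi(\bar\rho)$. It also follows that, for each $\rho$, the law of $M$ under $\tilde{\mathbb P}$ is within $1+\rho/64\le\rho/32$ of its law from one of the centers. So Lemma 2 applies to $M$ and $\tilde Z$ under $\tilde{\mathbb P}$.

Since $0\le Y-M\le\mathbb 1_{\tau\le1}$, we have $J_M\le J_Y+p$, with both gaps taken under $\tilde{\mathbb P}$. Moreover, by (1),

$$\tilde{\mathbb E}[\tilde Z(Y-M)]\le\bar\rho\,p+\varphi(\bar\rho)\le3\bar\rho\,p.$$

Apply Lemma 2 and add the nonnegative gaps at all the unused levels. By (3),

$$\tilde{\mathbb E}[\tilde ZY]\le\sum_i\omega_iJ_Y(y_{i,k})+Ap=\Psi_k(\tilde{\mathbb E}Y)-\tilde{\mathbb E}\Psi_k(Y)+Ap,$$

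where $A=\sum_i\omega_i+(C_0+3)\bar\rho\le CK$.

Set $V_k(m)=\Psi_k(m)+Am$. On $\{\tau\le1\}$ we have $V_k(Y)\ge A$. Therefore

$$\tilde{\mathbb E}[\tilde ZY]+\tilde{\mathbb E}[V_k(Y);\tau>1]\le V_k(u_{k+1}(x))\le V_{k+1}(u_{k+1}(x)).\tag{10}$$

**Step 4: iteration.** We claim that, for $0<\theta\le1$ and a suitable $A'=CK$,

$$u_k^{\lambda+\theta}\le u_k+\theta V_k(u_k)+kA'\theta^2.\tag{11}$$

This holds for $k=0$. Suppose it holds for $k$. Then $Y_k^{\lambda+\theta}\le\Theta(Y)$, where

$$\Theta(m)=\min\{1,\ m+\theta V_k(m)+kA'\theta^2\}$$

is continuous and nondecreasing. Consequently,

$$u_{k+1}^{\lambda+\theta}(x)\le\mathbb E\,\Theta\big(q_Y(Z+\lambda+\theta)\big)=\tilde{\mathbb E}\big[\Theta(Y)\,e^{\theta\tilde Z-\theta^2/2}\big].$$

Since $Y=1$ on $\{\tau\le1\}$, we have

$$\Theta(Y)\le Y+\theta V_k(Y)\mathbb 1_{\tau>1}+kA'\theta^2.$$

The exponential factor has mean one and equals $1+\theta\tilde Z+O(\theta^2)$ in $L^1$. Expanding and using (10) proves (11) for $k+1$.

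Thus $u_k^{\lambda+\theta}\le(1+CK\theta)u_k^\lambda+kA'\theta^2$ for all $\lambda\in[-1,1]$. Keep $k$ fixed, divide $[0,\epsilon]$ and $[-\epsilon,0]$ into steps of length $\theta$, and let $\theta\to0$. This gives

$$u_k^\epsilon\le e^{CK\epsilon}u_k^0,\qquad u_k^0\le e^{CK\epsilon}u_k^{-\epsilon}.$$

Together with (9), this proves the theorem. ∎

### B. Proof of Theorem 1 and Corollary 2

*Proof (Theorem 1).* The event $\{\sigma W_t^1\ge D+2t\}$ forces exit by time $t$. Hence

$$G_f(x,t),\ G_f^a(x,t)\ \ge\ \bar\Phi\Big(\frac{D+2t}{\sigma\sqrt t}\Big).\tag{12}$$

Suppose first that $T\le1$. By Lemma 1, $\Phi^{-1}(G_f)$ and $\Phi^{-1}(G_f^a)$ differ by at most $\eta\sqrt T/\sigma$. By (1) and (12), the derivative of $\log\Phi$ between these two points is at most $1+(D+2T)/(\sigma\sqrt T)$. So

$$|\log(G_f^a/G_f)|\le C\eta\sigma^{-2}\le C\kappa\eta.$$

Now let $T\ge1$. Choose $t_0\in[h^2/(8\sigma^2),\,h^2/(4\sigma^2)]$ so that $T/t_0$ is an integer. This is possible because $h\le\sigma$.

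If $\eta>h^s$, then (12) at time $t_0$ gives $|\log(G_f^a/G_f)|\le Ch^{-2}\le C\kappa\eta$. We may therefore assume $\eta\le h^s$. Then $\epsilon=\eta\sqrt{t_0}/\sigma\le\eta h^{-s}\le1$.

Let $X$ be a nominal path from $x$, and put

$$X'_t=X_t+(1-t/t_0)(x'-x).$$

This solves (4) from $x'$ with disturbance $f(X_t)-f(X'_t)-(x'-x)/t_0$, and $X'_{t_0}=X_{t_0}$. By Lemma 1 and the inequality $r^s\le h^s(1+r/h)$,

$$\mathsf d(x,x')\le\frac{\sqrt{t_0}}\sigma\Big(2|x-x'|^s+\frac{|x-x'|}{t_0}\Big)\le1+\frac{4|x-x'|}h.$$

By (12), Theorem 3 applies with some $R\le C/h$. For $2\le r\le R$, points at Euclidean distance at most $rh/8$ have $\mathsf d\le r$. Hence $\mathcal N(r)\le C(rh)^{-n}$. Since $n\ge2$, the dyadic sum converges and $K\le Ch^{-n}$. Thus $K\epsilon\le C\kappa\eta$. ∎

*Proof (Corollary 2).* Take $s=1$ and $h=\sigma$. Bound (12) holds by exit through a velocity coordinate, so only the coupling changes. Let $\pi$ be the cubic polynomial with $(\pi,\dot\pi)(0)=x'-x$ and $(\pi,\dot\pi)(t_0)=0$. Then $X'=X+(\pi,\dot\pi)$ has disturbance $\ddot\pi+g(X)-g(X')$. Since $t_0\in[1/8,1/4]$, its size is at most $C|x-x'|$. Hence $\mathsf d(x,x')\le C|x-x'|/\sigma$, and the rest of the proof is unchanged. ∎

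### C. Proof of Theorem 2 and Corollary 1

Let $m$ be a power of three and $N=m^n$. We first construct the corridor and then the drift that follows it.

**Lemma 3.** *There are a polygonal path in $[0,3m]^n$ starting at $0$, a ray continuing it to infinity, and a function $\gamma$ on their union $\Gamma$, such that:*

1. *The polygon has length at most $2N$, and $\Gamma$ has length at most $C_n$ in each unit ball.*
2. *$0\le\gamma\le N$, $\gamma(0)=N-1$, and $\gamma=0$ on the ray.*
3. *$|\gamma(y)-\gamma(y')|\le C_n(1+|y-y'|)^{2n}$ for all $y,y'\in\Gamma$.*

*Proof.* The discrete Peano path is an ordering $z_0,\dots,z_{N-1}$ of $\{0,\dots,m-1\}^n$. It runs by nearest-neighbor steps from $0$ to the opposite corner, and visits each aligned block of side $3^j$ in one consecutive run.

It is built recursively. Traverse the blocks $\alpha\in\{0,1,2\}^n$ in back-and-forth order, so that coordinate $l$ moves in direction $(-1)^{\sum_{i>l}\alpha_i}$. In block $\alpha$, place the previous path, reflected in coordinate $l$ exactly when $\sum_{i\ne l}\alpha_i$ is odd. When $\alpha_l$ changes, the lower coordinates are even, so both copies are oriented along the move in coordinate $l$. All their other orientations are opposite. The copies therefore join by a unit step.

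Now stretch each coordinate by the map

$$k\mapsto\sum_{i=1}^k2^{v(i)},$$

where $3^{v(i)}$ is the largest power of three dividing $i$. This sum is at most $k\sum_j(2/3)^j=3k$. Join the images $p_i$ of the points $z_i$ by segments, and continue from $p_{N-1}$ in the first coordinate direction. Put $\gamma(p_i)=N-1-i$, interpolate linearly on edges, and put $\gamma=0$ on the ray. This gives property 2.

An edge of length $2^j$ leaves a block of side $3^j$, so there are at most $N3^{-jn}$ such edges. Summing over $j$ bounds the length by $2N$. Also, $\Gamma$ lies on the lines of the integer grid. This gives property 1.

For $i\ne i'$, let $j$ be largest such that $z_i$ and $z_{i'}$ lie in different blocks of side $3^j$. Then $|i-i'|<3^{(j+1)n}$ and $|p_i-p_{i'}|\ge2^j$. Hence

$$|i-i'|\le3^n|p_i-p_{i'}|^{2n}.$$

The distance between two edges of a product grid is attained at endpoints, and $\gamma$ varies by one on each edge. So property 3 holds on the polygon. Replacing a point of the ray by $p_{N-1}$ preserves $\gamma$ and does not increase its distance to any point of the polygon. This proves property 3 on $\Gamma$. ∎

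**Lemma 4.** *Take unit noise and an open domain $O\supset[-2m,5m]^n$ of diameter at most $HN$, with $m\ge m_0(n)$. There are smooth fields $b,g$, bounded by $1$ and with Lipschitz constants at most $C_n$, such that for all $t>0$ and $0<\epsilon\le1$,*

$$\langle G_b(\cdot,t)\rangle\le C\,(t/N^2)^{1/4},\qquad\langle1-G_{b+\epsilon g}(\cdot,t)\rangle\le\frac{CN}{\epsilon t}.\tag{13}$$

*Here $\langle\cdot\rangle$ is the average over the unit ball at $0$, and $C$ depends only on $n$ and $H$.*

*Proof.* Let $\psi(x)=\exp(-\sqrt{1+|x|^2})$. Orient $\Gamma$ from $0$ to infinity, and define a scalar and a vector line integral:

$$\mu(x)=\int_\Gamma\psi(x-y)\,|dy|,\qquad \mathbf j(x)=\int_\Gamma\psi(x-y)\,dy.$$

Then $|\mathbf j|\le\mu\le C$. Integration along the curve gives $\operatorname{div}\mathbf j=\psi$. Set

$$b=\tfrac12\nabla\log\mu,\qquad g=\mathbf j/\mu.$$

We have $|\nabla\psi|\le\psi$, and every derivative of $\psi$ is bounded by a multiple of $\psi$. So $|b|,|g|\le1$, and their derivatives of each order are bounded independently of $m$.

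We will use the estimate

$$\int_O\int_\Gamma\psi(x-y)(1+|x-y|)^{4n}\,|dy|\,dx\le CN.\tag{14}$$

Indeed, the part of $\Gamma$ with $|y|\le2HN$ has length at most $CN$. On the rest, $|x-y|\ge|y|/2$, and the contribution is bounded.

*Fast exit under $b+\epsilon g$.* Let $\mathcal A$ and $P_t$ be the generator and semigroup of the unstopped process. Then

$$\mathcal A^*\mu=\tfrac12\Delta\mu-\operatorname{div}\big(\tfrac12\nabla\mu+\epsilon\mathbf j\big)=-\epsilon\psi.$$

For $0\le\beta\in C_c^\infty$, it follows that

$$\frac d{dt}\int\mu\,P_t\beta=-\epsilon\int\psi\,P_t\beta.$$

The integration by parts is valid because $P_t\beta$ and its derivatives have Gaussian decay. Integrate in $t$ and let $\beta$ increase to $\mathbb 1_O$. By (14),

$$\epsilon\int_O\psi(x)\,\mathbb E_x\tau\,dx\le\int_O\mu\le CN.$$

Markov's inequality gives the second bound in (13).

*Slow exit under $b$.* Let

$$U_0(x)=\frac1{\mu(x)}\int_\Gamma\psi(x-y)\gamma(y)\,|dy|.$$

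Differentiating gives $\mu\nabla U_0=\int_\Gamma\nabla\psi(x-y)(\gamma(y)-U_0(x))\,|dy|$. Let $y_x$ be a point of $\Gamma$ nearest to $x$. By the Cauchy–Schwarz inequality, and because the mean minimizes mean-square deviation,

$$\mu|\nabla U_0|^2\le\int_\Gamma\psi(x-y)\big(\gamma(y)-\gamma(y_x)\big)^2\,|dy|.$$

Since $|y-y_x|\le2|x-y|$, Lemma 3 and (14) give $\int_O\mu|\nabla U_0|^2\le CN$.

Choose a smooth cutoff $0\le\chi\le1$, equal to one on $[-m,4m]^n$ and supported in $[-2m,5m]^n$, with $|\nabla\chi|\le C$. The support of $\nabla\chi$ is at distance at least $m$ from that of $\gamma$. By Jensen's inequality,

$$\int\mu\,U_0^2|\nabla\chi|^2\le CN^3\int_{|z|\ge m}\psi(z)\,dz\le C.$$

Thus $U=\chi U_0$ satisfies $\int\mu|\nabla U|^2\le CN$. On the unit ball, $\mu\ge c$, and Lemma 3 gives $|U-(N-1)|\le C_n$. So $U\ge N/2$ there when $m\ge m_0(n)$.

Under drift $b$, the function $w(x)=\mathbb E_xe^{-\tau/t}$ lies in $[0,1]$ and solves $\operatorname{div}(\mu\nabla w)=2\mu w/t$ in $O$. Test this equation against $U^2w$, and put $\zeta=Uw$. We obtain

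$$\int\mu|\nabla\zeta|^2+\frac2t\int\mu\zeta^2=\int\mu w^2|\nabla U|^2\le CN.$$

Using $\operatorname{div}\mathbf j=\psi$ and $|\mathbf j|\le\mu$,

$$\int\psi\zeta^2=-2\int\zeta\,\mathbf j\cdot\nabla\zeta\le2\Big(\int\mu\zeta^2\Big)^{1/2}\Big(\int\mu|\nabla\zeta|^2\Big)^{1/2}\le CN\sqrt t.$$

Hence $\langle w^2\rangle\le C\sqrt t/N$. Since $G_b(x,t)\le e\,w(x)$, the first bound in (13) follows. ∎

*Proof (Theorem 2).* Translate so that $\Omega\supset[-r_0,r_0]^n$ for some $r_0>0$. Let $C_*\ge1$, depending only on $n$, bound the size and Lipschitz constant of all fields $b+\epsilon g$ with $0\le\epsilon\le1$. Put $\ell=C_*h$ and

$$N_*=\min\{\sigma\sqrt T/\ell,\ (r_0/(5\ell))^n\}.$$

Since $T\ge\sigma^{-2}$ and $n\ge2$, we have $N_*\ge1/\ell$ for small $\sigma$. Choose a power of three $m$ with $3^{-n}N_*<N\le N_*$. For small $\sigma$, Lemma 4 then applies to $O=\Omega/\ell$ with $H=3^nD$.

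Take $t_1=c_1N^2$ and $\epsilon_1=C_1/N$. Choose first $c_1\le1$ and then $C_1$ so that both bounds in (13) are at most $1/4$. For small $\sigma$ we have $\epsilon_1\le1$. At some state in the unit ball, the risks at time $t_1$ then satisfy

$$G_{b+\epsilon_1g}-G_b\ge1/2.\tag{15}$$

Return to the original units by multiplying lengths by $\ell$ and times by $\ell^2/\sigma^2$. The horizon becomes $c_1N^2\ell^2/\sigma^2\le T$, and the drifts become

$$f_\epsilon(x)=\frac{\sigma^2}\ell\,(b+\epsilon g)(x/\ell).$$

They belong to $\mathcal F_s$, because $|f_\epsilon|\le h^s\le1$ and

$$|f_\epsilon(x)-f_\epsilon(x')|\le2h^s\min\{1,|x-x'|/\ell\}\le2|x-x'|^s.$$

The distance between $f_0$ and $f_{\epsilon_1}$ is at most

$$\eta_1=\frac{C_1\sigma^2}{\ell N}\asymp\frac1{\min\{\sqrt T/\sigma,\ \kappa\}}.$$

Divide $[0,\epsilon_1]$ into $\lceil\eta_1/\eta\rceil$ equal parts. Consecutive drifts differ by at most $\eta$. By (15), the risks of some consecutive pair differ by at least $\frac14\min\{1,\eta/\eta_1\}$. ∎

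*Proof (Corollary 1).* For the lower bound, use Theorem 2 with $a_t=(f'-f)(X_t)$. For the upper bound, Lemma 1 gives $|G_f^a-G_f|\le\eta\sqrt T/\sigma$, and Theorem 1 gives $|G_f^a-G_f|\le|\log(G_f^a/G_f)|\le C\kappa\eta$. ∎

### D. Proofs for Physics-Informed Learning

*Proof (Theorem 4).* By condition 2, there is a Borel field $\alpha$, parallel to $\nabla\hat G$, such that $|\alpha|\le\eta$ and $|\mathcal R-\alpha\cdot\nabla\hat G|\le\delta_2$. Extend it by zero. Fix $(x,t)$, and use Girsanov's theorem to solve (4) with $a_r=\alpha(X_r,t-r)$.

By Itô's formula, $\hat G(X_r,t-r)$ has drift $\alpha\cdot\nabla\hat G-\mathcal R$ before time $\tau\wedge t$. The stopped process almost surely avoids $\partial\Omega\times\{0\}$, because $X_t$ has a density and $\partial\Omega$ has measure zero. Localization, bounded convergence and condition 1 give

$$|\hat G(x,t)-G_f^a(x,t)|\le\delta_1+\delta_2t.$$

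Theorem 1 now gives the stated bounds.

For the converse, take $f,f'$ from Theorem 2 and put $\hat G=G_{f'}$. Since $f'$ is smooth and $\partial\Omega$ is $C^1$, this is an estimate with exact initial and boundary values. Its residual is $(f'-f)\cdot\nabla\hat G$, and Theorem 2 bounds its error from below. ∎

*Proof (Corollary 3).* For the upper bound, query an equally spaced grid and predict the risk of the nearest grid point. Corollary 1 with $\eta=1/L$ bounds the error.

For the lower bound, take $f,f'$ from Theorem 2 with $\eta=1/(2L+2)$. Run the learner on the constant family $f_\lambda=f$. Some $\lambda_*\in[0,1]$ is at distance at least $\eta$ from every query. The family

$$f+\big(1-|\lambda-\lambda_*|/\eta\big)^+(f'-f)$$

is admissible, gives the same answers, and equals $f'$ at $\lambda_*$. On one of these two families, the learner's error is at least half the difference in Theorem 2. ∎
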